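# The number of weight vectors in merging with unknown reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reliability of the sources is unknown, beliefs can be merged under every vector of positive weights and the outcomes disjoined. With the drastic distance this produces the maximal consistent subsets. This article determines how many weight vectors are needed to obtain them all. The worst case for $m$ formulae is $(2+o(1))\binom{m}{\lfloor m/2\rfloor}/m$, about $m/2$ times less than the largest number of maximal consistent subsets. The saving is only possible if the weights depend on the formulae and the integrity constraints. For the Hamming distance, $n$ variables and a fixed number $m\ge 2$ of formulae, the worst case is $\Theta(n^{m(m-1)/(m+1)})$.

## 1 Introduction

Weighted merging requires a number for each source, expressing how far it is trusted. Often no such numbers are available. Liberatore [12] proposed to try all of them: a model is kept if it is optimal for at least one vector of positive weights. He proved that with the drastic distance the outcome is the disjunction of the maxcons, the maximal sets of formulae consistent with the integrity constraints.

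Maxcons-based merging is therefore a disjunction of weighted merges. Of how many?

One for each maxcon is enough. A single one for all is not.

An example shows the situation. Five sources each report that a different seat in a row of five is taken. The integrity constraints exclude that two adjacent seats are both taken. There are four maxcons. The table gives their total weights under two weight vectors, with the largest in bold.

| maxcon | weights $[2,1,1,2,1]$ | weights $[1,3,1,1,1]$ |
|---|---|---|
| $\{1,3,5\}$ | **4** | 3 |
| $\{1,4\}$ | **4** | 2 |
| $\{2,4\}$ | 3 | **4** |
| $\{2,5\}$ | 2 | **4** |

These two vectors produce all four maxcons. No vector produces both $\{1,4\}$ and $\{2,5\}$, since the other two maxcons together outweigh them by the weight of the third source. In this example, total ignorance about reliability amounts to an uncertainty between exactly two hypotheses.

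Let $B_m=\binom{m}{\lfloor m/2\rfloor}$. By Sperner's theorem [17], $m$ formulae have at most $B_m$ maxcons, so $B_m$ vectors suffice. No lower bound for the drastic distance is given in [12]. For the Hamming distance, that article constructs formulae that need $2^{m/2}$ vectors, and bounds the number for two formulae by a linear function of the number of variables.

The following sections prove that:

- with the drastic distance, $(2+o(1))B_m/m$ vectors suffice for all $m$ formulae and integrity constraints;
- this is tight, constant included, already when the formulae are single variables and the constraints have polynomial size; for even $m$, the worst case is thus asymptotic to the Catalan number $B_m/(m/2+1)$;
- if the vectors are fixed before the formulae and constraints are known, the drastic distance needs exactly $B_m$ of them, for $m\ge3$;
- with the Hamming distance, $n$ variables and fixed $m\ge2$, the worst case is $\Theta(n^{m(m-1)/(m+1)})$, which is $\Theta(n^{2/3})$ for two formulae; it rises to $\Theta(n^{m(m-1)})$ if the vectors are fixed in advance.

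The first two points are the main result. They rest on a purely combinatorial theorem: there are $(1+o(1))B_m/m$ chains of subsets of $\{1,\dots,m\}$ such that every subset differs by at most one element from a member of one of them. The last point is derived from known counts of lattice faces and lattice hyperplanes. Related work is discussed in the final section.

## 2 Merge by weights

The setting is that of [12]. The integrity constraints $\mu$ and the formulae $E=F_1,\dots,F_m$ are satisfiable propositional formulae over a finite alphabet. The drastic distance $dd(I,J)$ between two models is $0$ if they coincide and $1$ if not. The Hamming distance $dh(I,J)$ counts the variables on which they differ. For either distance $d$, let $d(I,F)=\min_{J\models F}d(I,J)$. The distance vector of $I$ is $d(I,E)=[d(I,F_1),\dots,d(I,F_m)]$.

A weight vector $W=[w_1,\dots,w_m]$ consists of positive integers, and $W_\exists$ is the set of all weight vectors. Merging with a set $W_r\subseteq W_\exists$ is defined by

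$$
\Delta^{d,W_r}_\mu(E)=\bigcup_{W\in W_r}\{I\models\mu \mid W\cdot d(I,E)\le W\cdot d(J,E)\text{ for all }J\models\mu\}.
$$

**Definition 1.** The set $W_r$ is *sufficient* for $d$, $\mu$ and $E$ if $\Delta^{d,W_r}_\mu(E)=\Delta^{d,W_\exists}_\mu(E)$.

- $N_{dd}(m)$ is the least $N$ such that all $\mu,F_1,\dots,F_m$ have a sufficient set of at most $N$ vectors for the drastic distance.
- $U_{dd}(m)$ is the least size of a single set that is sufficient for all of them.
- $N_{dh}(m,n)$ and $U_{dh}(m,n)$ are the same numbers for the Hamming distance and an alphabet of $n$ variables.

The drastic case only depends on which sets of formulae are consistent. Let $[m]=\{1,\dots,m\}$ and

$$
K=\Big\{X\subseteq[m]\ \Big|\ \mu\wedge\bigwedge_{i\in X}F_i\text{ is satisfiable}\Big\}.
$$

This family is nonempty and closed under subsets. Every family with these two properties arises in this way: take $F_i=x_i$, and let $\mu$ state that the indices of the true variables form a member of the family. The *maxcons* are the maximal members of $K$.

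The weight of a set $X$ is $W(X)=\sum_{i\in X}w_i$. The vector $W$ *selects* $X$ if $X$ is a heaviest member of $K$. The next lemma restates [12, Theorem 3] in these terms.

**Lemma 1.** *A set $W_r$ is sufficient for the drastic distance if and only if every maxcon is selected by some $W\in W_r$.*

*Proof.* For a model $I$ of $\mu$, let $X_I=\{i\mid I\models F_i\}$. Its weighted distance is $W([m])-W(X_I)$. All sets $X_I$ are in $K$, and every maxcon is one of them. Therefore, $I$ is optimal for $W$ if and only if $W$ selects $X_I$.

Only maxcons are selected, because weights are positive. Each maxcon $X$ is selected by the vector that is $m+1$ on $X$ and $1$ elsewhere. The models obtained from $W_\exists$ are thus those for which $X_I$ is a maxcon, and the claim follows. ∎

## 3 Chains

A *chain* is a family of sets totally ordered by containment, and an *antichain* is a family of pairwise incomparable sets. Chains relate to weights in two ways:

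- a vector that does not depend on $K$ selects the maxcon lying on a given chain, if there is one;
- two vectors that depend on $K$ select all maxcons lying on the chain or one element away from it.

Two classical theorems are used from now on. A finite family whose antichains have at most $a$ members can be partitioned into at most $a$ chains (Dilworth [8]). The subsets of an $n$-element set can be partitioned into $B_n$ chains, each made of sets of consecutive sizes [7].

In this section a chain is always extended to a maximal one. The elements are then renumbered so that it consists of $Z_j=\{1,\dots,j\}$ for $0\le j\le m$.

**Theorem 1.** *$U_{dd}(m)=B_m$ for every $m\ge3$.*

*Proof.* Partition the subsets of $[m]$ into $B_m$ chains. For each, take the usual weights of a linear priority order, $w_i=2^{m-i}$. If $Z_j$ is a maxcon, every other member of $K$ misses some $i\le j$, so its complement weighs at least $2^{m-j}$. The complement of $Z_j$ weighs $2^{m-j}-1$. Hence $Z_j$ is selected.

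Conversely, let $|X|=\lfloor m/2\rfloor$, and let $K$ comprise the sets that do not strictly contain $X$. Then $X$ is a maxcon, and $[m]\setminus\{i\}\in K$ for all $i\in X$. A vector selecting $X$ has $w_i\ge W([m]\setminus X)$ for all $i\in X$. At least two elements are outside $X$, so each element of $X$ is strictly heavier than each of them. The vector therefore determines $X$, and the $B_m$ choices of $X$ require distinct vectors. ∎

Knowing $K$ allows tuning the weights so that many maxcons tie, even if their sizes differ.

**Lemma 2.** *For every $K$ and every chain, some weight vector selects all maxcons obtained by adding at most one element to a set of the chain.*

*Proof.* Call these the wanted maxcons. The proof is by induction on $m$, the case $m=0$ being trivial.

The wanted maxcons containing $1$ are considered first. If $\{1\}\notin K$ there are none, and the weights are chosen arbitrarily. Otherwise, apply the induction hypothesis to
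$$K'=\{X\subseteq\{2,\dots,m\}\mid X\cup\{1\}\in K\}$$
and to the chain of the sets $Z_j\setminus\{1\}$. This gives $w_2,\dots,w_m$. Let $w_1$ exceed their sum, so that all heaviest members of $K$ contain $1$. If $X$ is a wanted maxcon containing $1$, then $X\setminus\{1\}$ is a wanted maxcon of $K'$. It is heaviest in $K'$, so $X$ is heaviest in $K$.

Let $M$ be the current largest weight of a member of $K$. The wanted maxcons not containing $1$ come from $Z_0$, and so have at most one element. The empty set is a maxcon only if $K=\{\emptyset\}$, in which case it is selected. If $\{e\}$ is a maxcon, $e$ belongs to no other member of $K$. Resetting $w_e$ to $M$ selects $\{e\}$ and leaves the weight of all other members unchanged. This is done for each such $e\neq1$. ∎

Removing an element needs a different construction, since $K$ is not closed under supersets.

**Lemma 3.** *For every $K$ and every chain, some weight vector selects all maxcons obtained by removing one element from a set of the chain.*

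*Proof.* Assume that there is at least one such maxcon. List them without repetitions as $X_t=Z_{j_t}\setminus\{e_t\}$ with $e_t\in Z_{j_t}$, and let $j$ be the least $j_t$.

If $t\ne t'$ and $j_t\le j_{t'}$, then $X_t$ is contained in $Z_{j_{t'}}$ but not in $X_{t'}$. This implies $e_{t'}\in X_t$. As a result, the elements $e_t$ are distinct and all belong to $Z_j$. Moreover, $Z_j\notin K$ because it strictly contains a maxcon.

With $M=2^{m+1}$, the weights are

$$
w_i=\begin{cases}2^{m-i}&\text{if } i>j,\\ M-2^{m-j_t}+1&\text{if } i=e_t,\\ M&\text{for the other } i\le j.\end{cases}
$$

The complement of each $X_t$ weighs $w_{e_t}+2^{m-j_t}-1=M$. It remains to show that the complement of every $Y\in K$ weighs at least $M$.

The set $Y$ misses an element of $Z_j$, and all these elements weigh more than $M/2$. The claim holds if $Y$ misses two of them, or one of weight $M$. Otherwise, $Z_j\setminus Y=\{e_t\}$ for some $t$. If $X_t\subseteq Y$, then $Y=X_t$ by maximality. If not, $Y$ also misses some $i$ with $j<i\le j_t$, and its complement weighs at least $w_{e_t}+2^{m-j_t}>M$. ∎

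## 4 Covering by chains

Two sets are *near* if they differ by at most one element. By the last two lemmas, few vectors suffice if every set is near a member of one of few chains.

A direct construction uses a covering code on half of the elements and a chain partition on the other half. It gives about $2\sqrt2\,B_m/m$ chains. Removing the factor $2\sqrt2$ requires almost all elements to serve both purposes. This takes three ingredients:

- a coloring in which every set is near a set of each color;
- an almost optimal chain partition whose chains grow in one small block at a time, so that the color of the rest stays constant for long stretches;
- a few spare elements that record the current color, and can record a new one by growing.

The first is known. It comes from the asymptotically perfect covering codes of Kabatyanskii and Panchenko [11]; colorings of this kind are studied by Östergård [16]. A proof is included for completeness.

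**Lemma 4.** *The subsets of an $n$-element set can be colored with $(1-o(1))n$ colors so that each is near a set of every color.*

*Proof.* Fix $0<\varepsilon<1$. Let $n'=(1-\varepsilon)n$, $L=\log_2n'$, $a=\lceil L^{1/3}\rceil$, $u=\lceil L/a\rceil$ and $z=2^{L/u}$. Since $a-a/u<L/u\le a$ and $a/u\to0$, both $z\le2^a$ and $z\sim2^a$ hold.

Let $p$ be the largest prime not exceeding $z$. The prime number theorem with its classical error term gives $p=z(1-O(a^{-3}))$. Since $u=O(a^2)$, it follows that $p^u\sim n'$.

Choose a nonzero vector $v$ on each line through the origin of $\mathbb F_p^u$. Assign to each $v$ its own block of $2^a-1$ elements, identified with the nonzero vectors of $\mathbb F_2^a$. This takes $(2^a-1)(p^u-1)/(p-1)\sim n'$ elements, which are available for large $n$.

Let $\sigma_v(X)\in\mathbb F_2^a$ be the sum of the elements of $X$ in the block of $v$. Fix a surjection $\psi:\mathbb F_2^a\to\mathbb F_p$. The color of $X$ is $\sum_v\psi(\sigma_v(X))\,v$.

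Every other color differs from this one by a multiple of a single $v$. It is therefore reached by changing only $\sigma_v(X)$, and any change of $\sigma_v(X)$ is achieved by adding or removing one element. There are $p^u\sim(1-\varepsilon)n$ colors, and $\varepsilon$ is arbitrary. ∎

For the second ingredient, fix $s\ge2$. Let $P$ be the disjoint union of $s$ blocks $Q_j$ of $q$ elements each, indexed modulo $s$. Let $p=sq$ and $\ell=\lceil p^{1/3}\rceil$. The *stage* of $X\subseteq P$ is $t(X)=\lfloor|X|/\ell\rfloor$.

**Lemma 5.** *For fixed $s$, each residue $h$ modulo $s$, and $q\to\infty$, the subsets of $P$ can be partitioned into at most $(1+o(1))B_p$ chains such that:*

1. *each chain meets $O(p^{1/6}\log p)$ stages;*
2. *sets in the same chain and the same stage $t$ coincide outside $Q_{h+t}$.*

*Proof.* Define integer vectors $\pi(k)$ of $s$ components as follows. Let $\pi(0)=0$, and obtain $\pi(k+1)$ from $\pi(k)$ by adding one to the component of index $h+\lfloor k/\ell\rfloor$. The components of $\pi(k)$ sum to $k$, and each is within $\ell$ of $k/s$.

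The *offset* of $X$ is the vector $u$ with $u_j=|X\cap Q_j|-\pi_j(|X|)$. Its components sum to zero. Let $\rho=\sqrt p\log p$. Call $X$ *central* if $\big||X|-p/2\big|\le\rho$ and $|u_j|\le\rho$ for all $j$.

For large $q$, a set is central whenever every $|X\cap Q_j|$ is within $\rho/(3s)$ of $q/2$. By the Chernoff bound, the noncentral sets are at most $2^p\exp(-\Omega(\log^2p))=o(B_p)$. Each of them is made a chain by itself.

The central sets are partitioned separately for each offset $u$. Every chain of central sets of equal offset has the two required properties. It meets at most $2\rho/\ell+2$ stages. Two of its sets in stage $t$ are comparable and have equally many elements in each block other than $Q_{h+t}$, so they coincide on these blocks. Only the number of chains remains to be bounded.

The number of sets of offset $u$ and size $k$ is
$$a_u(k)=\prod_j\binom{q}{u_j+\pi_j(k)}.$$
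The following is Lubell's argument [13]. Order each block uniformly at random, independently. For each $k$ within $\rho$ of $p/2$, take the first $u_j+\pi_j(k)$ elements of each $Q_j$. These sets form a chain, which contains a given central set $X$ of offset $u$ with probability $1/a_u(|X|)$. The chain meets an antichain at most once. Hence an antichain of such sets has at most $\max_ka_u(k)$ members, where $k$ ranges within $\rho$ of $p/2$. By Dilworth's theorem, that many chains suffice for offset $u$.

The de Moivre–Laplace theorem gives
$$\binom q{q/2+y}=(1+o(1))B_q\exp(-2y^2/q)$$
uniformly for $|y|\le q^{3/5}$. The factors of $a_u(k)$ have $y_j=u_j+(k-p/2)/s+O(\ell)$, which is in this range. Since the $u_j$ sum to zero,
$$\sum_jy_j^2=\sum_ju_j^2+\frac{(k-p/2)^2}{s}+O(\ell\rho).$$
The error $\ell\rho$ is $o(q)$. Therefore $a_u(k)\le(1+o(1))\,a_u(\lfloor p/2\rfloor)$, uniformly in the offsets and sizes of central sets. The numbers $a_u(\lfloor p/2\rfloor)$ count disjoint families of sets of size $\lfloor p/2\rfloor$, so their sum is at most $B_p$. ∎

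For the third ingredient, let $R$ be the disjoint union of nine blocks $R_0,\dots,R_8$ of at least $r$ elements each. Let $b_0,\dots,b_8$ be positive integers not exceeding $b$. The *label* $\lambda(Y)$ of $Y\subseteq R$ is the list of the nine residues $|Y\cap R_v|\bmod b_v$. A *thread* is a sequence of pairs $(i,Y_i),(i+1,Y_{i+1}),\dots,(i',Y_{i'})$ with $Y_i\subseteq Y_{i+1}\subseteq\dots\subseteq Y_{i'}$.

**Lemma 6.** *Let $\eta=b/\sqrt r$. For every sequence of labels $\lambda_1,\dots,\lambda_T$, the pairs $(i,Y)$ with $\lambda(Y)=\lambda_i$ can be partitioned into at most*
$$(1+\eta)^9(1+9T\eta)\,\frac{2^{|R|}}{b_0\cdots b_8}$$
*threads.*

*Proof.* Partition the subsets of each $R_v$ into $B_{|R_v|}$ chains of consecutive sizes. The number of these chains is at most $2^{|R_v|}/\sqrt r\le\eta\,2^{|R_v|}/b_v$. Call a subset of $R_v$ *low* if it is among the $b_v$ smallest of its chain.

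Fix a residue modulo $b_v$. A chain of $L$ sets contains at most $L/b_v+1$ sets whose size has this residue, and at most one of them is low. In total there are at most $(1+\eta)2^{|R_v|}/b_v$ such sets, and at most $\eta\,2^{|R_v|}/b_v$ are low.

The predecessor of a pair $(i+1,Y)$ is the pair $(i,Y')$ obtained by moving each $Y\cap R_v$ down its chain by $\delta_v$ steps. Here $0\le\delta_v<b_v$ is the $v$-th component of $\lambda_{i+1}-\lambda_i$, so that $\lambda(Y')=\lambda_i$. The predecessor exists if no $Y\cap R_v$ is low. Distinct pairs have distinct predecessors, because $\delta_v$ does not depend on $Y$.

Linking each pair to its predecessor partitions the pairs into threads. Each thread starts with a pair that has $i=1$ or has a low part in one of the nine blocks. Multiplying the counts for the blocks bounds the number of such pairs as claimed. ∎

The three ingredients are now combined.

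**Theorem 2.** *There are at most $(1+o(1))B_m/m$ chains of subsets of $[m]$ such that every subset of $[m]$ is near a member of one of them.*

*Proof.* Fix $s\ge2$ and let $m\to\infty$. Let $r=\lceil m^{2/3}\rceil$, $q=\lfloor(m-9r)/s\rfloor$ and $p=sq$, so that $p\sim m$. Split $[m]$ into a set $P$ made of $s$ blocks $Q_j$ of size $q$, and a set $R$ made of nine blocks of size at least $r$.

For each $j$, color the subsets of $P\setminus Q_j$ by Lemma 4. Identifying two colors preserves the property stated there. The number of colors can therefore be rounded down to an eighth power $b^8$, the same for all $j$, with
$$b^8\sim p-q\sim(1-1/s)\,m.$$
A color is then written as a list of eight residues modulo $b$. For $X\subseteq P$, let $c_j(X)$ be the color of $X\setminus Q_j$. On $R$, take $b_0=s$ and $b_1=\dots=b_8=b$. A label is now a pair made of a block index and a color.

The chains will cover the family
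$$
\mathcal D=\{X\cup Y\mid X\subseteq P,\ Y\subseteq R,\ \lambda(Y)=(j,c_j(X))\text{ for some }j\}.
$$
Every set $X\cup Y$ is near a member of $\mathcal D$. Indeed, if $\lambda(Y)=(j,c)$, changing at most one element of $P\setminus Q_j$ turns $c_j(X)$ into $c$.

The *phase* of a member of $\mathcal D$ is $j-t(X)$ modulo $s$. Fix a phase $h$ and a chain $C$ of the partition that Lemma 5 gives for $h$. Split $C$ by stage into nonempty parts $C_1,\dots,C_T$, of stages $t_1<\dots<t_T$. All sets in $C_i$ coincide outside $Q_{h+t_i}$. Hence the label
$$\lambda_i=(h+t_i,\ c_{h+t_i}(X))$$
is the same for all $X\in C_i$. The members of $\mathcal D$ of phase $h$ with $X\in C$ are exactly the sets $X\cup Y$ with $X\in C_i$ and $\lambda(Y)=\lambda_i$ for some $i$.

Apply Lemma 6 to $\lambda_1,\dots,\lambda_T$. For each thread, the sets $X\cup Y_i$ with $(i,Y_i)$ in the thread and $X\in C_i$ form a chain: for fixed $i$ only $X$ varies, along $C$, and when $i$ increases neither part loses an element. Since
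$$T\eta=O\big(m^{1/6+1/8-1/3}\log m\big)=o(1),$$
the threads are at most $(1+o(1))2^{m-p}/(sb^8)$, uniformly in $h$ and $C$.

There are $s$ phases, and at most $(1+o(1))B_p$ chains $C$ for each. Stirling's formula and $p\sim m$ give $B_p2^{m-p}\sim B_m$. The number of chains covering $\mathcal D$ is therefore at most
$$
(1+o(1))\,\frac{B_p\,2^{m-p}}{b^8}=\Big(\frac{s}{s-1}+o(1)\Big)\frac{B_m}{m}.
$$
This holds for every $s$, which proves the claim. ∎

## 5 Drastic distance

The previous two sections give $(2+o(1))B_m/m$ vectors, two for each chain. The factor two may look like a waste, but cannot be avoided. The proof has three steps:

- all sets of size $\lfloor m/2\rfloor$ are made consistent, together with a sparse random collection of sets that are one element larger;
- almost all sets of size $\lfloor m/2\rfloor$ are still maxcons;
- for almost all of these, a tie with more than about $m/2$ sets of the same size would involve one that is not a maxcon, which no vector selects.

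**Lemma 7.** *Let $F_i=x_i$ for $1\le i\le m$. There are constraints $\mu$ of size polynomial in $m$, possibly with additional variables, such that every sufficient set has at least $(2-O(m^{-1/4}))B_m/m$ vectors. This holds for both the drastic and the Hamming distance.*

*Proof.* The two distances from a formula $x_i$ coincide, so only the drastic one is considered. Let $m$ be large, $k=\lfloor m/2\rfloor$ and $g=m-k+1$. Let $\theta$ be the power of two such that $m^{-5/4}\le\theta<2m^{-5/4}$.

*The constraints.* Identify the subsets of $[m]$ with the elements of the field of order $2^m$, written as strings of $m$ bits. Draw a uniformly random polynomial of degree less than $m^2$ over this field. Its values at any $m^2$ distinct points are uniform and independent, a standard device [10]. Mark a set of size $k+1$ if the first $\log_2(1/\theta)$ bits of its value are zero. Each such set is marked with probability $\theta$, and any $m^2$ of these events are independent.

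Let $K$ comprise the marked sets and all sets of size at most $k$. For every choice of the polynomial, membership in $K$ is decided by a circuit of polynomial size. Encoding its gates by additional variables gives $\mu$. A set of size $k$ is a maxcon if and only if no marked set contains it.

*Ties.* For $|X|=k$ and $T\subseteq[m]$, let $\Phi(X,T)$ be the family of the sets of size $k$ that coincide with $X$ outside $T$. Call $X$ *hard* if it is a maxcon and every $\Phi(X,T)$ with more than $g$ members contains a set that is not a maxcon.

Suppose that $W$ selects a hard set $X$. All sets of size $k$ are in $K$, so $X$ is a heaviest one. Let $T$ comprise the elements of $[m]$ whose weight equals the least weight in $X$. The heaviest sets of size $k$ are exactly those in $\Phi(X,T)$. They are all selected, and are therefore all maxcons. Since $X$ is hard, they are at most $g$. This proves that no vector selects more than $g$ hard sets.

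*Almost all sets are hard.* Fix $X$ of size $k$. It fails to be a maxcon with probability at most $m\theta=O(m^{-1/4})$.

The size of $\Phi(X,T)$ is $\binom{\alpha+\beta}{\alpha}$, where $\alpha=|T\cap X|$ and $\beta=|T\setminus X|$. It exceeds $g$ only if $\alpha,\beta\ge2$. Let $u=\lceil\sqrt{2g}\rceil$. If $\alpha$ or $\beta$ is larger than $u$, reduce it to $u$ by deleting elements from $T$. The new family is contained in the old, and still has at least $\binom{u+2}2>g$ members. Only sets $T$ with $\alpha,\beta\le u$ need therefore be considered. They are at most $(m+1)^{2u}=\exp(O(\sqrt m\log m))$.

Fix one such $T$ with $|\Phi(X,T)|>g$. Choose $g$ members of $\Phi(X,T)$ and $\lceil m/3\rceil$ elements outside $X\cup T$. Adding one chosen element to one chosen member yields $g\lceil m/3\rceil$ distinct sets of size $k+1$, a number between $m^2/6$ and $m^2$. If all members of $\Phi(X,T)$ are maxcons, none of these sets is marked. This has probability at most
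$$(1-\theta)^{m^2/6}\le\exp(-m^{3/4}/6).$$

By the union bound, $X$ is hard with probability $1-O(m^{-1/4})$. Some polynomial thus gives $(1-O(m^{-1/4}))B_m$ hard sets. By Lemma 1 a sufficient set selects all of them, and each of its vectors selects at most $g\le(m+3)/2$. ∎

The upper and lower bounds match.

**Theorem 3.** *As $m\to\infty$,*
$$
N_{dd}(m)=(2+o(1))\,\frac{B_m}{m}=\Big(\sqrt{8/\pi}+o(1)\Big)\frac{2^m}{m^{3/2}}.
$$

*Proof.* Every maxcon is near a member of one of the chains of Theorem 2. It is therefore selected by one of the two vectors that Lemmas 2 and 3 give for that chain. By Lemma 1 these vectors form a sufficient set. The lower bound is Lemma 7. The second expression follows from Stirling's formula. ∎

Theorem 2 is asymptotically optimal as well, since a smaller constant in it would contradict Lemma 7.

## 6 Hamming distance

Hamming distance vectors are integer points of $[0,n]^m$. When $m\geq 2$ is fixed and $n$ grows, the problem reduces to counting faces and hyperplanes. Three published results are used; implied constants depend on $m$ only.

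- **(a)** Every nonempty subset of $\{0,\dots,a\}^m$ is the set of the Hamming distance vectors of the models of some $\mu$ from some $F_1,\dots,F_m$, over $am$ variables [12, Lemma 6]. Adding unused variables does not change this set.
- **(b)** A full-dimensional polytope in $\mathbb R^m$ with integer vertices and volume $V$ has $O(V^{(m-1)/(m+1)})$ faces. The convex hull $P_r$ of the integer points in the ball of radius $r$ around the origin has $\Theta(r^{m(m-1)/(m+1)})$ facets. Both statements are in Bárány and Larman [3]; the bound on vertices goes back to Andrews [1].
- **(c)** The integer points of that ball span $\Theta(r^{m(m-1)})$ hyperplanes through the origin [2, Theorem 3].

The ball is symmetric under changes of sign of the coordinates. Hence at least a fraction $2^{-m}$ of the facets in (b) have a nonnegative inner normal, and at least the same fraction of the hyperplanes in (c) have a nonnegative normal. These normals can be taken integer.

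Weights must be strictly positive, which a change of coordinates ensures. With $\mathbf 1=[1,\dots,1]$, let
$$Av=(m+1)v-(v\cdot\mathbf 1)\mathbf 1,\qquad \nu^+=\nu+(\nu\cdot\mathbf 1)\mathbf 1.$$
Both maps are linear and invertible, and send integer vectors to integer vectors. They satisfy $\nu^+\cdot Av=(m+1)\,\nu\cdot v$ and $\|Av\|_\infty\le2m\|v\|_\infty$. If $\nu$ is nonnegative and nonzero, $\nu^+$ is strictly positive. In both proofs below, $r=\lfloor n/(4m^3)\rfloor$.

**Theorem 4.** *For fixed $m\ge2$, $N_{dh}(m,n)=\Theta(n^{m(m-1)/(m+1)})$.*

*Proof.* Let $S$ be the set of the distance vectors of the models of $\mu$. The polytope $\mathrm{conv}(S)+[0,1]^m$ is full-dimensional, has integer vertices, and has volume at most $(n+1)^m$. A positive vector $W$ attains its minimum on a face of it, and the models optimal for $W$ are those whose distance vector lies on this face. One vector for each such face is sufficient. The upper bound follows from (b).

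For the lower bound, let $\Pi=mAP_r+2m^2r\mathbf 1$, which lies in $[0,4m^2r]^m$. By (a), its integer points are the distance vectors of some formulae over $n$ variables. A facet of $P_r$ with nonnegative inner normal $\nu$ gives a facet of $\Pi$ with positive inner normal $\nu^+$.

All coordinates of the vertices of $\Pi$ are multiples of $m$. The average of $m$ affinely independent vertices of such a facet is therefore an integer point in its relative interior. This point is optimal for the positive multiples of $\nu^+$ and for no other weights. Each of these facets requires its own vector, and (b) gives their number. ∎

**Theorem 5.** *For fixed $m\ge2$, $U_{dh}(m,n)=\Theta(n^{m(m-1)})$.*

*Proof.* Let $S$ be as above, and let $D\in S$ be optimal for some weight vector. The real vectors $W\ge0$ with $W\cdot(D'-D)\ge0$ for all $D'\in S$ form a pointed polyhedral cone that contains a positive vector. For each $i$, some extreme ray of the cone has a positive $i$-th component.

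Each extreme ray is determined by $m-1$ independent equations with integer coefficients in $[-n,n]$. By Cramer's rule it has an integer generator with entries at most $(m-1)!\,n^{m-1}$. Summing one generator for each $i$ gives a weight vector in the cone with entries at most $m!\,n^{m-1}$. The $O(n^{m(m-1)})$ weight vectors obeying this bound are thus sufficient for all formulae.

Conversely, take a hyperplane as in (c), with nonnegative normal $\nu$, spanned by integer points $v_1,\dots,v_{m-1}$ of the ball. Let $D=2mr\mathbf 1$. By (a), some formulae over $n$ variables have exactly the distance vectors $D$ and $D\pm Av_i$. The vector $D$ is optimal for $W$ if and only if $W\cdot Av_i=0$ for all $i$, that is, if and only if $W$ is a multiple of $\nu^+$. Different hyperplanes therefore require different vectors. ∎

## 7 Conclusions

Merging with unknown reliability is a disjunction of finitely many merges with known reliability. The table gives their worst-case number.

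| distance | weights chosen for $\mu$ and $E$ | weights fixed in advance |
|---|---|---|
| drastic | $(2+o(1))B_m/m$ | $B_m$, for $m\ge3$ |
| Hamming, fixed $m\ge2$ | $\Theta(n^{m(m-1)/(m+1)})$ | $\Theta(n^{m(m-1)})$ |

For maxcons, the order of the sources can be decided in advance: the chains of Theorem 2 are the same for all formulae. Only the numerical weights are tuned. Theorem 1 shows that nothing is saved without this tuning.

Some questions remain open. The weights in Lemmas 2 and 3 may be exponentially large, and it is not known whether polynomially bounded weights achieve the same count. For the Hamming distance, tight bounds are missing when $m$ and $n$ grow together.

The closest earlier work is [12], which introduced the operator, identified its drastic version with maxcons, and first counted weight vectors. Theorem 3 improves by a factor $m/2$ the upper bound that follows from it, and shows that no further constant factor can be gained. Lemma 7 raises its lower bound from $2^{m/2}$ to order $2^m/m^{3/2}$ and extends it to the drastic distance. Theorem 4 replaces its linear bound for two formulae with the tight order $n^{2/3}$.

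When all conflicts are between pairs of formulae, maxcons are the maximal independent sets of a graph. Real weights that make them all tie are called well-covered weightings [5, 14]. One vector is sufficient exactly when a positive such weighting exists. In multiobjective optimization, the solutions that are optimal for some positive weights are called supported. Bazgan et al. [4] study how well weighted sums approximate all solutions; the present problem is to obtain every supported solution exactly, using ties.

Gunby, He, Narayanan and Spiro [9] proved that an antichain of subsets of $[m]$ at pairwise distance at least three has $O(2^m/m^{3/2})$ members. That is a packing bound of the same order as Theorem 2, which is a covering statement with a sharp constant. The family $\mathcal D$ in its proof matches the colors of one set of elements with the labels of another, an idea related to the blockwise direct sum of covering codes [6]. Nagy and Patkós [15] study a different covering problem, in which short chains have to be contained in long ones. For chains of fixed length they round a fractional cover at the cost of a logarithmic factor. Theorem 2 avoids such a factor by constructing the cover directly.
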